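\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{algorithm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\Large\bf One inner iteration converges, two can cycle:\\
the primal-dual method with correction step without error tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}\quad
In the inexact primal-dual method with correction step, the primal subproblem is solved by FISTA on its dual, up to a summable tolerance. We ask whether the tolerance can be replaced by a fixed number $m$ of warm-started inner iterations. The resulting method converges on all problems if and only if $m=1$. For every $m\ge2$ and every prescribed step size product, however small, we construct a problem of TV-L$_1$ type in $\R^8$ on which the iterates cycle and their averages converge to a non-solution. The inner error in this example is an arbitrarily small fraction of the step, and the example also applies to the nested Chambolle--Pock method. We then give two ways to recover convergence for all $m$. One is a strong convexity condition that does not depend on $m$. The other changes the warm start and the correction step, needs no further assumption or proximal evaluation, and gives an $O(1/N)$ ergodic rate in which the truncation contributes $O(1/(m^2N))$.

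\medskip
\noindent{\bf Key Words.}\quad primal-dual method, prediction and correction, warm start, FISTA, periodic orbit, image deblurring

\section{Introduction}
Let $X$, $Y$ and $V$ be Euclidean spaces. We study the saddle point problem
\begin{align}\label{P}
\min_{x\in X}\max_{y\in Y}L(x,y)=h(Dx)+\ip{Ax}{y}-g(y),
\end{align}
where $A:X\to Y$ and $D:X\to V$ are linear, and $g$ and $h$ are proper, lower semicontinuous and convex. Writing $h^*$ for the conjugate of $h$, we have $L(x,y)=\sup_v\mathcal L(x,y,v)$, where
\[
\mathcal L(x,y,v)=\ip{Dx}{v}-h^*(v)+\ip{Ax}{y}-g(y).
\]
We call $(x^*,y^*,v^*)$ a KKT point if
\begin{align}\label{KKT}
A^Ty^*+D^Tv^*=0,\qquad Ax^*\in\partial g(y^*),\qquad Dx^*\in\partial h^*(v^*),
\end{align}
and we assume that one exists. Then $(x^*,y^*)$ is a saddle point of \eqref{P}. In image deblurring $h(Dx)$ is the total variation, whose proximal operator has to be computed by an inner loop.

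Rasch and Chambolle \cite{RC} analyzed the method of \cite{CP} with inexact proximal steps. Fang, Hu and Chen \cite{FHC} did the same for the prediction-correction method of \cite{Xie}. Their inner loop runs FISTA \cite{BT} on the dual of the primal subproblem until the duality gap falls below a summable tolerance. In Table 1 of \cite{FHC}, tightening the tolerance raises the total number of inner iterations from 18 to 63, while the number of outer iterations stays between 9 and 11. This suggests a question:
\begin{quote}
Can the tolerance be dropped, and each inner loop be run for a fixed number $m$ of iterations from the point where the previous one ended?
\end{quote}

Results in neighboring settings are positive. When the outer loop is a forward-backward method, one inner step gives the convergent algorithm of Loris and Verhoeven \cite{LV}. Chen and Loris \cite{CL}, the closest work to ours, extended this to any fixed number of unaccelerated, warm-started inner steps whose primal iterates are averaged. They proposed studying warm starts in other algorithms, and inertial and preconditioned versions followed in \cite{BPR,ADKS}. These works need a smooth data term, which excludes TV-L$_1$. For saddle point methods, Bredies and Sun \cite{BS} allow any fixed number of linear iterations on a quadratic subproblem. Liu, Xu and Yin \cite{LXY} allow a fixed number of nonlinear iterations, applied to the subproblem itself rather than to its dual. Their proof assumes strong convexity and requires this number to be large enough. None of these results covers the question above.

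We answer it in three theorems.
\begin{itemize}
\item The method converges when $m=1$. It also converges for every $m$ when $g$ is sufficiently strongly convex, with a threshold independent of $m$ (Theorem \ref{thA}). Unlike \cite{CL}, this allows momentum and uses the last inner iterate. Unlike \cite{LXY}, it needs no lower bound on $m$.
\item For every $m\ge2$ the method can cycle, and no bound on the step size product prevents this (Theorem \ref{thB}). This is our main result. It shows that adding inner iterations can destroy convergence, including ergodic convergence.
\item If the correction step is evaluated at an average of the inner primal points, and the next inner loop starts from the auxiliary point of FISTA, then every $m$ works under the step size condition of \cite{FHC} (Theorem \ref{thC}).
\end{itemize}
Two ideas are borrowed. Rotating cycles were used as counterexamples for the heavy-ball method in \cite{GTD}. Inner loops that return separate points for evaluation and for the next proximal center are familiar from hybrid proximal extragradient methods \cite{SS,HM} and gradient sliding \cite{Lan}.

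Section \ref{sec2} collects estimates for the inner loop and the dual steps. Section \ref{sec3} states the algorithms and proves the theorems. Section \ref{sec4} specializes them to image deblurring, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
For a symmetric positive semidefinite matrix $M$, write $\ip{x}{x'}_M=\ip{x}{Mx'}$ and $\|x\|_M^2=\ip{x}{x}_M$. For $M\succ0$, the extended proximal operator of a convex function $\phi$ is
\[
\Prox^M_\phi(u)=\arg\min_x\Big\{\phi(x)+\frac12\|x-u\|_M^2\Big\}.
\]
In this section $F=q+h^*$, where $q$ is a convex quadratic function on $V$ with Hessian $Q$. We fix $\sigma>0$ such that $P:=\sigma^{-1}I-Q\succ0$.

\begin{definition}[\cite{BT}]\label{defF}
Let $t_0=0$, $t_j=\frac12\big(1+\sqrt{1+4t_{j-1}^2}\big)$ and $\beta_j=(t_j-1)/t_{j+1}$. FISTA started at $v_0$ sets $w_1=z_0=v_0$ and, for $j\ge1$,
\begin{align*}
v_j&=\Prox^I_{\sigma h^*}\big(w_j-\sigma\nabla q(w_j)\big),\\
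w_{j+1}&=v_j+\beta_j(v_j-v_{j-1}),\qquad z_j=v_{j-1}+t_j(v_j-v_{j-1}).
\end{align*}
\end{definition}

We have $t_1=1$, $t_j^2-t_j=t_{j-1}^2$ and $t_j\ge(j+1)/2$ for $j\ge1$. Moreover, $t_j^2v_j=t_{j-1}^2v_{j-1}+t_jz_j$. For fixed $m\ge1$, the weights $p_j:=t_j/t_m^2$ therefore satisfy
\begin{align}\label{avg}
\sum_{j=1}^mp_j=1,\qquad \sum_{j=1}^mp_jz_j=v_m .
\end{align}
The first lemma is the estimate of \cite{BT}, with two nonnegative terms retained.

\begin{lemma}\label{le1}
For $v\in\dom h^*$, set $E_0(v)=\frac1{2\sigma}\|v_0-v\|^2$ and
\[
E_j(v)=t_j^2\big(F(v_j)-F(v)\big)+\frac1{2\sigma}\|z_j-v\|^2,\qquad j\ge1.
\]
Then
\begin{align}\label{Ej}
E_j(v)+\frac{t_j}2\|w_j-v\|_Q^2+\frac{t_j^2}{2}\|v_j-w_j\|_P^2\le E_{j-1}(v).
\end{align}
\end{lemma}
\begin{proof}
The optimality condition for $v_j$ and the exact expansion of $q$ at $w_j$ give, for all $v'\in\dom h^*$,
\[
F(v_j)-F(v')+\frac12\|w_j-v'\|_Q^2+\frac12\|v_j-w_j\|_P^2
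\le\frac{\|v'-w_j\|^2-\|v'-v_j\|^2}{2\sigma}.
\]
Take $v'=v$ with weight $t_j$ and, if $j\ge2$, take $v'=v_{j-1}$ with weight $t_{j-1}^2$. The right side is affine in $v'$. Its weighted sum is therefore $t_j^2$ times its value at $\bar v=(1-1/t_j)v_{j-1}+v/t_j$. Since $t_j(\bar v-w_j)=v-z_{j-1}$ and $t_j(\bar v-v_j)=v-z_j$, we obtain \eqref{Ej}.
\end{proof}

Lemma \ref{le1} controls the distance from $z_m$ to $v$. For a warm start at the last iterate, we need the distance from $v_m$ to $v$.

\begin{lemma}\label{le2}
There are constants $\Theta_m>0$ and $c_m>\frac14$, depending only on $m$ and with $c_1=1$, such that for all $v\in\dom h^*$,
\begin{align}\label{last}
F(v_m)-F(v)+\frac{c_m}2\|v_m-v\|_Q^2
\le\frac{\|v_0-v\|_P^2-\|v_m-v\|_P^2-\|v_1-v_0\|_P^2}{2\Theta_m}.
\end{align}
\end{lemma}
\begin{proof}
Fix $1\le j\le m$. Sum \eqref{Ej} over the steps $1,\dots,j$ with test point $v$, and over the steps $j+1,\dots,m$ with test point $v_m$. Since $E_m(v_m)\ge0$, adding the two results gives
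\begin{align*}
&t_j^2\big(F(v_m)-F(v)\big)+\frac{\|z_j-v\|^2-\|z_j-v_m\|^2}{2\sigma}+\frac12\|v_1-v_0\|_P^2\\
&\qquad+\frac12\sum_{i\le j}t_i\|w_i-v\|_Q^2+\frac12\sum_{i>j}t_i\|w_i-v_m\|_Q^2\le\frac{\|v_0-v\|^2}{2\sigma}.
\end{align*}
Average over $j$ with the weights $p_j$. The second term is affine in $z_j$, so by \eqref{avg} it becomes $\|v_m-v\|^2/(2\sigma)$. Put $\pi_i=\sum_{j<i}p_j=t_{i-1}^2/t_m^2$. The two sums become
\[
\frac12\sum_{i=1}^mt_i\Big[(1-\pi_i)\|w_i-v\|_Q^2+\pi_i\|w_i-v_m\|_Q^2\Big].
\]
The bracket equals $\|v_0-v\|_Q^2$ for $i=1$, and is at least $\pi_i(1-\pi_i)\|v_m-v\|_Q^2$ for $i\ge2$. Hence \eqref{last} holds with
\[
\Theta_m=\sum_jp_jt_j^2=\sum_it_i(1-\pi_i),\qquad
\Xi_m=\sum_it_i\pi_i(1-\pi_i),\qquad c_m=\frac{1+\Xi_m}{\Theta_m}.
\]

Clearly $c_1=1$. Let $\varphi(r)=(1-r)(4r-1)$, so that $4\Xi_m-\Theta_m=t_m^2\sum_ip_i\varphi(\pi_i)$. We have $\int_0^1\varphi=\frac16$, $t_m^2p_i^2=\pi_{i+1}$ and
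\[
\int_{\pi_i}^{\pi_{i+1}}\varphi=p_i\varphi(\pi_i)+p_i^2\Big(\frac52-4\pi_{i+1}+\frac83p_i\Big).
\]
Using $r(\frac52-4r)\le\frac12$, we get
\begin{align*}
4\Xi_m-\Theta_m&=\frac{t_m^2}6-\sum_i\pi_{i+1}\Big(\frac52-4\pi_{i+1}\Big)-\frac83\sum_i\pi_{i+1}p_i\\
&\ge\frac{(m+1)^2}{24}-\frac m2-\frac83=\frac{(m-5)^2}{24}-\frac{11}3>-4 .
\end{align*}
Thus $c_m>\frac14$.
\end{proof}

The next lemma is the usual estimate for two proximal steps with a common center; compare \cite{Nem} and \cite[Lemma 2.5]{FHC}.

\begin{lemma}\label{le3}
Suppose that $S\succ0$ and that $g-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$. Let
\[
y^+=\Prox_g^S(\bar y+S^{-1}Ax),\qquad \bar y^+=\Prox_g^S(\bar y+S^{-1}Ax'),\qquad e=\bar y^+-y^+ .
\]
Then, for all $y\in\dom g$,
\begin{align*}
2\big[g(y^+)-g(y)-\ip{Ax'}{y^+-y}\big]
&\le\|\bar y-y\|_S^2-\|\bar y^+-y\|_S^2-\|y^+-\bar y\|_S^2-\|e\|_S^2\\
&\quad+2\ip{A(x'-x)}{e}-\mu\|e\|^2-\mu\|\bar y^+-y\|^2 .
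\end{align*}
\end{lemma}
\begin{proof}
Strong convexity of the two subproblems gives
\begin{align*}
g(y^+)-g(\bar y^+)+\ip{Ax}{e}
&\le\tfrac12\big(\|\bar y^+-\bar y\|_S^2-\|y^+-\bar y\|_S^2-\|e\|_{S+\mu I}^2\big),\\
g(\bar y^+)-g(y)-\ip{Ax'}{\bar y^+-y}
&\le\tfrac12\big(\|y-\bar y\|_S^2-\|\bar y^+-\bar y\|_S^2-\|\bar y^+-y\|_{S+\mu I}^2\big).
\end{align*}
Add these and use $\bar y^+-y=y^+-y+e$.
\end{proof}

\section{Main results}\label{sec3}
We use constant step sizes and absorb them into the symmetric positive definite matrices $R$ and $S$ of \cite{FHC}. Set
\[
M=A^TRA,\qquad Q=DM^{-1}D^T,\qquad W=AM^{-1}A^T.
\]
Throughout this section we assume
\begin{align}\label{step}
A\text{ has full column rank},\qquad R-S^{-1}\succ0,\qquad \sigma\|Q\|<1 .
\end{align}
The first two conditions are those of \cite{FHC}. They imply $M-A^TS^{-1}A\succ0$ and, by Schur complements, $S-W\succ0$.

The primal subproblem is to compute $\Prox^M_{h\circ D}(u)$ for a given $u$. Its dual is to minimize $F_u=q_u+h^*$, where
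\[
q_u(v)=\frac12\|X_u(v)\|_M^2,\qquad X_u(v)=u-M^{-1}D^Tv,\qquad \nabla q_u(v)=-DX_u(v).
\]
The Hessian of $q_u$ is $Q$. If $v$ minimizes $F_u$, then $X_u(v)=\Prox^M_{h\circ D}(u)$.

Algorithm 1 is the method of \cite{FHC}, with the tolerance replaced by $m$ warm-started inner iterations. Algorithm 2 is our modification.

\begin{algorithm}[ht]
\caption{Primal-Dual Method with Correction Step and $m$ Inner Iterations}
\textbf{Initialization:} $x^0\in X$, $\bar y^0\in Y$, $v^0\in V$.\\
\textbf{Iteration:}
\begin{enumerate}
\item Set $y^{k+1}=\Prox^S_g(\bar y^k+S^{-1}Ax^k)$ and $u^k=x^k-M^{-1}A^Ty^{k+1}$.
\item Run $m$ steps of FISTA on $F_{u^k}$ from $v_0=v^k$, and set $x^{k+1}=X_{u^k}(v_m)$.
\item Set $v^{k+1}=v_m$ and $\bar y^{k+1}=\Prox^S_g(\bar y^k+S^{-1}Ax^{k+1})$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Primal-Dual Method with Averaged Correction Step}
\textbf{Initialization:} $x^0\in X$, $\bar y^0\in Y$, $v^0\in V$.\\
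\textbf{Iteration:} Perform steps 1 and 2 of Algorithm 1. Then set
\[
v^{k+1}=z_m,\qquad \tilde x^{k+1}=\sum_{j=1}^mp_jX_{u^k}(w_j),\qquad
\bar y^{k+1}=\Prox^S_g(\bar y^k+S^{-1}A\tilde x^{k+1}).
\]
\end{algorithm}

\begin{remark}
The points $X_{u^k}(w_j)$ are already computed for the inner gradients. Hence the two algorithms use the same number of matrix products, linear solves and proximal evaluations.
\end{remark}

Both convergence proofs end with the following argument. We write $v_1^k$ for the first inner iterate in the $k$th outer iteration.

\begin{lemma}\label{le4}
Consider either algorithm, and put $\tilde x^{k+1}=x^{k+1}$ for Algorithm 1. Suppose that, in some fixed norm, the distance from $(x^k,\bar y^k,v^k)$ to each KKT point is nonincreasing. Suppose also that
\[
v_1^k-v^k\to0,\qquad y^{k+1}-\bar y^k\to0,\qquad \tilde x^{k+1}-x^k\to0 .
\]
Then $(x^k,\bar y^k,v^k)$ and $(x^k,y^k,v^k)$ converge to the same KKT point.
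\end{lemma}
\begin{proof}
The sequence $(x^k,\bar y^k,v^k)$ is bounded, so it has a cluster point $(x,y,v)$. The three differences are continuous functions of $(x^k,\bar y^k,v^k)$. They therefore vanish for the iteration started at $(x,y,v)$.

Let $u=x-M^{-1}A^Ty$. The second difference gives $Ax\in\partial g(y)$. The first gives $DX_u(v)\in\partial h^*(v)$ and $v_j=w_j=v$ for all $j$. The third then gives $X_u(v)=x$. So \eqref{KKT} holds at $(x,y,v)$. The distance to this point is nonincreasing and tends to zero along a subsequence, which proves the claim.
\end{proof}

\begin{theorem}\label{thA}
Suppose that one of the following conditions holds:
\begin{itemize}
\item[(i)] $m=1$;
\item[(ii)] $m\ge1$ is arbitrary, and $g$ is $\mu$-strongly convex with $\mu\ge2\|W\|$.
\end{itemize}
Then the sequence $(x^k,y^k,v^k)$ generated by Algorithm 1 converges to a KKT point.
\end{theorem}
\begin{proof}
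In case (i) put $\mu=0$. Fix a KKT point and let
\[
H_k=\|x^k-x^*\|_M^2+\|\bar y^k-y^*\|_S^2+\Theta_m^{-1}\|v^k-v^*\|_P^2 .
\]
Write $\delta=x^{k+1}-x^k$, $e=\bar y^{k+1}-y^{k+1}$ and
\[
\eta=M^{-1}A^T(y^{k+1}-y^*),\qquad \nu=M^{-1}D^T(v^{k+1}-v^*).
\]
By \eqref{KKT}, $\delta=-\eta-\nu$. Expanding $q_{u^k}$ at $v^{k+1}$ and using the two inclusions in \eqref{KKT}, we have
\begin{align*}
F_{u^k}(v^{k+1})-F_{u^k}(v^*)&\ge-\ip{x^{k+1}-x^*}{\nu}_M-\tfrac12\|\nu\|_M^2,\\
g(y^{k+1})-g(y^*)-\ip{Ax^{k+1}}{y^{k+1}-y^*}&\ge-\ip{x^{k+1}-x^*}{\eta}_M+\tfrac\mu2\|y^{k+1}-y^*\|^2 .
\end{align*}
Insert these into Lemmas \ref{le2} and \ref{le3}, and add. With $\theta=\delta-M^{-1}A^Te$, use the identities $\|v^{k+1}-v^*\|_Q=\|\nu\|_M$ and
\begin{align*}
2\ip{x^{k+1}-x^*}{\delta}_M&=\|x^{k+1}-x^*\|_M^2-\|x^k-x^*\|_M^2+\|\delta\|_M^2,\\
\|\delta\|_M^2-2\ip{A\delta}{e}+\|e\|_S^2&=\|\theta\|_M^2+\|e\|_{S-W}^2 .
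\end{align*}
The result is
\begin{align}\label{fej}
H_k-H_{k+1}\ge\Theta_m^{-1}\|v_1^k-v^k\|_P^2+\|y^{k+1}-\bar y^k\|_S^2+\|e\|_{S-W}^2+Z_k,
\end{align}
where
\[
Z_k=\|\theta\|_M^2-(1-c_m)\|\nu\|_M^2+\mu\big(\|e\|^2+\|y^{k+1}-y^*\|^2+\|\bar y^{k+1}-y^*\|^2\big).
\]

In case (i), $Z_k=\|\theta\|_M^2$. All terms on the right of \eqref{fej} are nonnegative, so they tend to zero. In particular $e\to0$ and $\theta\to0$, and hence $\delta\to0$.

In case (ii), the identity $\nu=-\theta-M^{-1}A^T(\bar y^{k+1}-y^*)$ and Young's inequality give
\[
\tfrac34\|\nu\|_M^2\le\|\theta\|_M^2+3\|\bar y^{k+1}-y^*\|_W^2\le\|\theta\|_M^2+\tfrac{3\mu}2\|\bar y^{k+1}-y^*\|^2 .
\]
By the parallelogram law,
\[
Z_k\ge\big(c_m-\tfrac14\big)\|\nu\|_M^2+\tfrac\mu2\|y^{k+1}-y^*-e\|^2 .
\]
Again all terms on the right of \eqref{fej} are nonnegative and tend to zero. Thus $e,\nu,\eta\to0$, and hence $\delta\to0$.

In both cases Lemma \ref{le4} applies.
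\end{proof}

Case (i) reflects a known fact: one inner step is an exact proximal step in $v$ for the metric $P$, as in \cite{LV}. For $m\ge2$ the response of the inner loop depends on which constraints are active. We will use this dependence to feed energy into a slow rotation of the outer loop.

Let $E=\Cx\times\R\cong\R^3$, and let $U_\omega$ multiply every complex coordinate by $e^{i\omega}$ and fix every real coordinate. The subscripts $\Cx$ and $\R$ select these two kinds of coordinates. We write points of $V=E\times E$ as $v=(a,b)$ or $\xi=(\xi_a,\xi_b)$, and fix the unit vector $b_0=(1,1)/\sqrt2\in E$.

\begin{lemma}\label{le5}
Let $m\ge2$, $s\in(0,1)$ and $\sigma=1$, and let $h^*$ be the indicator function of $\{(a,b):\|b\|\le1\}$. There exist a real $2\times2$ matrix $Q_0\succ0$ with $\|Q_0\|=s$, a number $d\in\Cx$, and a smooth curve $\xi(\omega)\in V$ defined near $\omega=0$, with the following properties.
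\begin{itemize}
\item[(i)] Let $a_0\in E$ and $v^+=(a_0+(d,0),U_\omega b_0)$. If the quadratic $q$ has Hessian $Q=Q_0\otimes I_E$ and $\nabla q(v^+)=-\xi(\omega)$, then $m$ steps of FISTA from $(a_0,b_0)$ end at $v^+$.
\item[(ii)] The number $\Gamma:=-\overline{\xi_{a,\Cx}(0)}\,d$ satisfies $\im\Gamma>0$, and $\xi_{a,\R}(0)\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The linear recursion.} For a matrix $B$ and a vector $\phi$, let $\Delta_0=0$, $\Delta_1=\phi$ and
\begin{align}\label{lin}
\Delta_{j+1}=(I-B)\big(\Delta_j+\beta_j(\Delta_j-\Delta_{j-1})\big)+\phi .
\end{align}
Then $\Delta_m=\ell(B)\phi$ for a polynomial $\ell$. Its degree is exactly $m-1\ge1$, because $1+\beta_j>0$.

We claim that $\ell>0$ on $(0,1)$. For the scalar function $F(v)=\lambda v^2/2$ with $\lambda\in(0,1)$ and $v_0=1$, FISTA gives $v_1\ne v_0$ and $v_m=1-\lambda\ell(\lambda)$. Lemma \ref{le2} with $v=0$ shows that $|v_m|<1$, which proves the claim.

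The rational function
\[
s'\mapsto\frac1{2\ell(s)}+\frac1{2\ell(s')}-\frac1{\ell((s+s')/2)}
\]
tends to $1/(2\ell(s))\ne0$ at infinity, so it has finitely many zeros. Choose $s'\in(0,s)$ that is not a zero, and set
\[
\alpha=\frac{s+s'}2,\qquad Q_0=\frac12\begin{pmatrix}s+s'&s-s'\\ s-s'&s+s'\end{pmatrix}.
\]
The eigenvalues of $Q_0$ are $s$ and $s'$. Hence $\ell(Q_0)$ is invertible, and
\begin{align}\label{neq}
\big(\ell(Q_0)^{-1}\big)_{11}=\frac1{2\ell(s)}+\frac1{2\ell(s')}\ne\frac1{\ell(\alpha)} .
\end{align}

\emph{Linearization of the inner loop.} Let $v_0=(a_0,b_0)$ and $r=-\nabla q(v_0)$. Since $a$ is unconstrained, the displacements $v_j-v_0$ depend only on $r$. They vanish when $r=(0,\gamma b_0)$ with $\gamma>0$. The projection onto the unit ball is smooth near $(1+\gamma)b_0$. Its derivative there is $(1+\gamma)^{-1}$ times the orthogonal projector onto $b_0^\perp$.

Put $r=(0,\gamma b_0)+\rho$ with $\rho\in E\times b_0^\perp$. To first order in $\rho$, the iteration splits into two recursions of the form \eqref{lin}. In the direction $b_0$, the variable $b$ does not move, and
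\[
(a_m-a_0)^\parallel=\ell(\alpha)\rho_a^\parallel .
\]
In each direction orthogonal to $b_0$, with $J=\operatorname{diag}(1,(1+\gamma)^{-1})$,
\[
(v_m-v_0)^\perp=N_\gamma\rho^\perp,\qquad N_\gamma=\ell\big(I-J(I-Q_0)\big)J .
\]
As $\gamma\to0$, $N_\gamma\to\ell(Q_0)$. By \eqref{neq}, we can fix $\gamma>0$ such that $N_\gamma$ is invertible and
\[
\chi:=\frac1{\ell(\alpha)}-(N_\gamma^{-1})_{11}\ne0 .
\]

By the inverse function theorem, $\rho\mapsto(a_m-a_0,b_m)$ is a local diffeomorphism into the product of $E$ and the unit sphere. So, for small $d\in\Cx$ and $\omega\in\R$, there is a smooth $r(d,\omega)$ for which $v_m=v^+$. Define
\[
\xi(d,\omega)=r(d,\omega)-Q(v^+-v_0).
\]
The condition $\nabla q(v^+)=-\xi(d,\omega)$ is equivalent to $\nabla q(v_0)=-r(d,\omega)$. Thus (i) holds for every small $d$.

\emph{Choice of $d$.} At $\omega=0$ we have $b_m=b_0$. With $\chi_0=(N_\gamma^{-1})_{11}-\alpha$, the linearization gives
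\begin{align*}
\xi_a(d,0)&=\chi_0\,(d,0)+\chi\ip{(d,0)}{b_0}b_0+O(|d|^2)\\
&=\Big(\chi_0d+\frac\chi2\re d,\ \frac\chi2\re d\Big)+O(|d|^2).
\end{align*}
Therefore $\im\Gamma=-\frac\chi2\re d\,\im d+O(|d|^3)$. Both parts of (ii) hold when $d$ is a sufficiently small positive multiple of $1-i\operatorname{sign}\chi$.
\end{proof}

We can now prove the main result. The number $\kappa$ below is the step size product, which \eqref{step} only requires to be less than $1$.

\begin{theorem}\label{thB}
Let $m\ge2$, $\kappa,s\in(0,1)$ and $\varepsilon>0$. There is an instance of \eqref{P} with $X=Y=\R^8$ and $V=\R^3\times\R^3$, in which $g$ is the indicator function of a box and $h(\xi_a,\xi_b)=\Lambda\|\xi_a\|+\|\xi_b\|$ for some $\Lambda>0$, together with parameters satisfying
\[
M=S=I,\qquad \|A\|^2=\kappa,\qquad \kappa R\succeq S^{-1},\qquad \sigma\|Q\|=s,
\]
and a starting point, such that Algorithm 1 has the following behavior.
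\begin{itemize}
\item[(i)] The sequence $(x^k,\bar y^k,v^k)$ is periodic, and $x^k$ is not constant.
\item[(ii)] The problem has a KKT point $(x^*,y^*,v^*)$, and $x^*$ is its only primal solution. The averages $\hat x^N=\frac1N\sum_{k=1}^Nx^k$ and $\hat y^N=\frac1N\sum_{k=1}^Ny^k$ satisfy
\[
\lim_{N\to\infty}\hat x^N\ne x^*,\qquad\lim_{N\to\infty}\big[L(\hat x^N,y^*)-L(x^*,\hat y^N)\big]>0 .
\]
\item[(iii)] For all $k$, $\|x^{k+1}-\Prox^M_{h\circ D}(u^k)\|\le\varepsilon\|x^{k+1}-x^k\|$.
\end{itemize}
Consequently, Algorithm 1 converges for all instances and starting points under \eqref{step} if and only if $m=1$.
\end{theorem}
\begin{proof}
Take $\sigma=1$, and take $Q$, $d$, $\xi=\xi(\omega)$ and $\Gamma$ from Lemma \ref{le5}. Let $\omega=2\pi/N_0$ for a large integer $N_0$, and put $\zeta=1-e^{-i\omega}$. All asymptotic statements refer to $\omega\to0$ with $Q$ and $d$ fixed.

Let $X=Y=\Cx\times V\cong\Cx^3\times\R^2$, and define $D(\vartheta,x')=Q^{1/2}x'$ for $(\vartheta,x')\in\Cx\times V$. Then $DD^T=Q$. The map $D$ acts by real matrices on the complex and the real coordinates separately, so it commutes with $U_\omega$. For a real number $\vartheta$ to be chosen, set
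\[
v^1=\big((d/\zeta,0),U_\omega b_0\big),\qquad x^1=(\vartheta,Q^{-1/2}\xi),
\]
and let $v^k=U_\omega^{k-1}v^1$ and $x^k=U_\omega^{k-1}x^1$ for $k\ge0$. Then
\begin{align}\label{rel}
Dx^1=\xi,\qquad v^0=\big((d/\zeta-d,0),b_0\big),\qquad x^k_\Cx=(1-\zeta)x^{k+1}_\Cx .
\end{align}
We construct $A$ and $g$ so that these points are the iterates.

\emph{Step 1: the matrix $A$.} Write $\mathsf x=x^1_\Cx\in\Cx^3$ and
\begin{align}\label{psi}
\psi=-\frac{\zeta}{1-\zeta^2}\big(\zeta\mathsf x+(D^Tv^1)_\Cx\big).
\end{align}
Let $^H$ denote the conjugate transpose. We have $-\zeta^2=\omega^2-i\omega^3+O(\omega^4)$ and
\[
\zeta\,\mathsf x^H(D^Tv^1)_\Cx=\zeta\,\xi_\Cx^Hv^1_\Cx=-\Gamma+O(\omega).
\]
Hence
\[
\mathsf x^H\psi=\big(\omega^2-i\omega^3+O(\omega^4)\big)\|\mathsf x\|^2+\Gamma+O(\omega),
\]
where the two $O$-terms do not depend on $\vartheta$. Now $\|\mathsf x\|^2=\vartheta^2+O(1)$ and $\im\Gamma>0$. For small $\omega$ we can therefore choose $\vartheta$ so that $\mathsf x^H\psi$ is real. With this choice,
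\begin{align}\label{asy}
\|\mathsf x\|^2\sim\frac{\im\Gamma}{\omega^3},\qquad \mathsf x^H\psi\sim\frac{\im\Gamma}{\omega},\qquad\|\psi\|=O(1).
\end{align}
The last estimate holds because $\zeta v^1=O(1)$ and $\zeta^2\mathsf x=O(\omega^{1/2})$.

For $\lambda>0$, the Hermitian matrix
\[
G=\frac{\psi\psi^H}{\mathsf x^H\psi}+\lambda\Big(I-\frac{\mathsf x\mathsf x^H}{\|\mathsf x\|^2}\Big)
\]
is positive definite and satisfies $G\mathsf x=\psi$. By \eqref{asy}, its first term has norm $O(\omega)$, which is less than $\kappa$ for small $\omega$. So we can choose $\lambda>0$ with $\|G\|=\kappa$. Set
\[
A=G^{1/2}\oplus\sqrt\kappa\,I_2,\qquad R=A^{-2},\qquad S=I .
\]
As a real matrix, $A$ is symmetric positive definite and commutes with $U_\omega$. Moreover, $M=I$ and $\kappa R\succeq I$.

\emph{Step 2: the orbit.} Let $y^*=\big(0,-\kappa^{-1/2}(D^Tv^1)_\R\big)\in\Cx^3\times\R^2$, and let $g$ be the indicator function of $[-C,C]^6\times\{y^*_\R\}$. Define
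\[
\bar y^k=\Big(\frac1\zeta(Ax^k)_\Cx,\ y^*_\R\Big),\qquad
y^k=\Big(\frac{1-\zeta^2}\zeta(Ax^k)_\Cx,\ y^*_\R\Big).
\]
Take $C$ so large that these finitely many points lie in the box. By \eqref{rel},
\[
y^{k+1}_\Cx=(\bar y^k+Ax^k)_\Cx,\qquad \bar y^{k+1}_\Cx=(\bar y^k+Ax^{k+1})_\Cx .
\]
Since $\Prox_g^I$ is the projection onto the box, the prediction and correction steps of Algorithm 1 are satisfied.

Next, we have
\[
x^1-x^0+A^Ty^1+D^Tv^1=0 .
\]
Indeed, the complex part is $\zeta\mathsf x+\frac{1-\zeta^2}\zeta G\mathsf x+(D^Tv^1)_\Cx$, which vanishes by \eqref{psi}. The real part vanishes by the choice of $y^*$. Thus $X_{u^0}(v^1)=x^1$, and so $\nabla q_{u^0}(v^1)=-Dx^1=-\xi$.

The function $h^*$ is the indicator function of $\{\|a\|\le\Lambda,\ \|b\|\le1\}$. Take $\Lambda$ larger than the norms of $a_0,\dots,a_m$ in the run of Lemma \ref{le5}(i) from $v^0$. The constraint on $a$ then has no effect, and the inner loop takes $v^0$ to $v^1$. The maps $A$ and $D$ commute with $U_\omega$, and $h^*$ is invariant under it. Hence the $k$th inner loop takes $v^k$ to $v^{k+1}$ and returns $x^{k+1}$. The orbit has period $N_0$ and $\mathsf x\ne0$, which proves (i).

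\emph{Step 3: the averages.} Let $v^*=\big((0,0),(0,1/\sqrt2)\big)$, so that $v^*_\Cx=0$ and $v^*_\R=v^1_\R$. Then $A^Ty^*+D^Tv^*=0$, and $(0,y^*,v^*)$ is a KKT point. The primal objective is
\[
\sup_yL(x,y)=h(Dx)-\ip{Dx}{v^*}+C\|(Ax)_\Cx\|_1,
\]
where $\|\cdot\|_1$ is the norm of $\R^6$. Since $v^*$ is interior to $\dom h^*$, we have $h(Dx)>\ip{Dx}{v^*}$ whenever $Dx\ne0$. The objective is thus positive unless $Dx=0$ and $x_\Cx=0$, that is, unless $x=0$. So $x^*=0$ is the only primal solution.

The averages $\hat x^N$ converge to $\bar x=(0,x^1_\R)$. For small $\omega$, Lemma \ref{le5}(ii) gives $(D\bar x)_a=(0,\xi_{a,\R})\ne0$. Since $L(0,\hat y^N)=0$, it follows that
\[
L(\hat x^N,y^*)-L(0,\hat y^N)\to h(D\bar x)-\ip{D\bar x}{v^*}>0 .
\]
This proves (ii).

\emph{Step 4: the inner error.} The function $F_{u^k}$ is $s'$-strongly convex, where $s'$ is the smaller eigenvalue of $Q_0$. Since $h^*$ is an indicator function, $\nabla q_{u^k}(v^{k+1})$ is a subgradient of $F_{u^k}$ at $v^{k+1}$, and its norm is $\|\xi\|$. So $v^{k+1}$ is within $\|\xi\|/s'$ of the minimizer. As $\|D\|<1$,
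\[
\|x^{k+1}-\Prox^M_{h\circ D}(u^k)\|\le\|\xi\|/s'=O(1).
\]
On the other hand, \eqref{asy} gives $\|x^{k+1}-x^k\|=|\zeta|\,\|\mathsf x\|\sim(\im\Gamma/\omega)^{1/2}\to\infty$. This proves (iii) for large $N_0$. The last assertion of the theorem follows from (i) and Theorem \ref{thA}(i).
\end{proof}

\begin{remark}\label{reB}
The example extends in four directions.
\begin{itemize}
\item[(a)] On the orbit, $y^{k+1}=\Prox_g^I\big(y^k+A(2x^k-x^{k-1})\big)$. So it is also a cycle of the nested Chambolle--Pock method of \cite{RC}, when that method is run with $m$ warm-started inner iterations.
\item[(b)] Momentum is not the cause. For projected gradient steps, $\beta_j=0$ and $\ell(\lambda)=\sum_{j=0}^{m-1}(1-\lambda)^j$. This polynomial has degree $m-1$ and is positive on $(0,1)$, which is all that the proof uses.
\item[(c)] The problem can be made polyhedral. Replace $\dom h^*$ by a polytope inside it that contains a neighborhood of $v^*$ and the finitely many inner iterates $v_j$ of the orbit. No projection along the orbit changes.
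\item[(d)] Strong convexity alone is not enough in Theorem \ref{thA}(ii). Adding $\frac\mu2\|y\|^2$ to $g$ replaces the factors $1/\zeta$ and $(1-\zeta^2)/\zeta$ in Step 2 by
\[
\frac1{\zeta+\mu}\qquad\text{and}\qquad\frac{(1-\zeta)(1+\zeta+\mu)}{(1+\mu)(\zeta+\mu)} .
\]
Fix $\omega$ and change \eqref{psi} accordingly. The equation $\im(\mathsf x^H\psi)=0$ is linear in $\vartheta^2$, with coefficients continuous in $\mu$. The strict inequalities $\vartheta^2>0$ and $\|\psi\|^2<\kappa\,\mathsf x^H\psi$ persist for small $\mu>0$. Hence a cycle exists for every sufficiently small $\mu>0$.
\end{itemize}
\end{remark}

Finally, we show that Algorithm 2 converges for every $m$.

\begin{theorem}\label{thC}
For every $m\ge1$, the sequence $(x^k,y^k,v^k)$ generated by Algorithm 2 converges to a KKT point. Let $\hat x^N$, $\hat y^N$ and $\hat v^N$ be the averages of $\tilde x^{k+1}$, $y^{k+1}$ and the last inner iterates $v_m$ over $k=0,\dots,N-1$. Then, for all $x\in X$, $y\in\dom g$ and $v\in\dom h^*$,
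\begin{align}\label{rate}
\mathcal L(\hat x^N,y,v)-\mathcal L(x,\hat y^N,\hat v^N)
\le\frac1{2N}\Big(\|x-x^0\|_M^2+\|y-\bar y^0\|_S^2+\frac{4\|v-v^0\|^2}{\sigma(m+1)^2}\Big).
\end{align}
\end{theorem}
\begin{proof}
Fix $k$ and put $\bar w=\sum_jp_jw_j$, so that $\tilde x:=\tilde x^{k+1}=X_{u^k}(\bar w)$. Sum \eqref{Ej} over $j=1,\dots,m$, divide by $t_m^2$ and apply Jensen's inequality. This gives
\[
F_{u^k}(v_m)-F_{u^k}(v)+\frac12\|\bar w-v\|_Q^2
\le\frac{\|v^k-v\|^2-\|v^{k+1}-v\|^2}{2\sigma t_m^2}-\frac{\|v_1^k-v^k\|_P^2}{2t_m^2}.
\]
Expand $q_{u^k}$ at $\bar w$ and use $\|v_m-\bar w\|_Q=\|x^{k+1}-\tilde x\|_M$. The left side then equals
\begin{align}\label{c1}
h^*(v_m)-h^*(v)-\ip{D\tilde x}{v_m-v}+\frac12\|x^{k+1}-\tilde x\|_M^2 .
\end{align}
Since $A^Ty^{k+1}+D^Tv_m=M(x^k-x^{k+1})$, we also have
\begin{align}\label{c2}
2\ip{A^Ty^{k+1}+D^Tv_m}{\tilde x-x}
&=\|x^k-x\|_M^2-\|x^{k+1}-x\|_M^2\notag\\
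&\quad+\|x^{k+1}-\tilde x\|_M^2-\|x^k-\tilde x\|_M^2 .
\end{align}
Now decompose the gap as
\begin{align*}
\mathcal L(\tilde x,y,v)-\mathcal L(x,y^{k+1},v_m)
&=\big[h^*(v_m)-h^*(v)-\ip{D\tilde x}{v_m-v}\big]\\
&\quad+\big[g(y^{k+1})-g(y)-\ip{A\tilde x}{y^{k+1}-y}\big]\\
&\quad+\ip{A^Ty^{k+1}+D^Tv_m}{\tilde x-x}.
\end{align*}
Bound the second bracket by Lemma \ref{le3} with $x'=\tilde x$ and $\mu=0$, together with
\[
2\ip{A(\tilde x-x^k)}{e}-\|e\|_S^2\le\|A(\tilde x-x^k)\|_{S^{-1}}^2 .
\]
The terms $\|x^{k+1}-\tilde x\|_M^2$ from \eqref{c1} and \eqref{c2} cancel. With
\[
H_k=\|x^k-x\|_M^2+\|\bar y^k-y\|_S^2+\frac{\|v^k-v\|^2}{\sigma t_m^2},
\]
we obtain
\begin{align}\label{c3}
2\big[\mathcal L(\tilde x,y,v)-\mathcal L(x,y^{k+1},v_m)\big]
&\le H_k-H_{k+1}-\|A(\tilde x-x^k)\|_{R-S^{-1}}^2\notag\\
&\quad-\|y^{k+1}-\bar y^k\|_S^2-t_m^{-2}\|v_1^k-v^k\|_P^2 .
\end{align}
Summing over $k$, and using Jensen's inequality and $t_m\ge(m+1)/2$, proves \eqref{rate}.

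If $(x,y,v)$ is a KKT point, the left side of \eqref{c3} is nonnegative. Then $H_k$ is nonincreasing and the three residuals tend to zero. By \eqref{step}, Lemma \ref{le4} applies.
\end{proof}

\section{Application to image deblurring}\label{sec4}
This section derives parameter rules from the theorems; we report no numerical experiments.

\subsection{The TV-L$_1$ model}
For an image with $n$ pixels, the model of \cite{FHC} is
\[
\min_x\ \Phi(x)=\|Kx-f\|_1+\gamma_1\|Dx\|_1+\gamma_2\|Dx\|_1 .
\]
Here $\gamma_1,\gamma_2>0$, $K$ is the blur, $D$ is the discrete gradient, and $\ker K\cap\ker D=\{0\}$. We take $\|Dx\|_1$ to be the sum of the pixelwise Euclidean norms. Put $h=\gamma_1\|\cdot\|_1$ and
\[
A=\begin{pmatrix}K\\ \gamma_2D\end{pmatrix},\qquad
R=\begin{pmatrix}r_1^{-1}I&0\\0&r_2^{-1}I\end{pmatrix},\qquad
S=\begin{pmatrix}s_1^{-1}I&0\\0&s_2^{-1}I\end{pmatrix},\qquad r_is_i<1 .
\]
Let $g(y_1,y_2)$ be $\ip{f}{y_1}$ plus the indicator function of the pixelwise unit balls.

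Since $M=r_1^{-1}K^TK+\gamma_2^2r_2^{-1}D^TD$, we have $\|Q\|\le r_2/\gamma_2^2$. Thus $\sigma=s_2\gamma_2^2$ satisfies \eqref{step} for every blur and image size. Start Algorithm 2 with $\bar y^0=0$ and $v^0=0$. Taking $x=x^*$ in \eqref{rate} and maximizing over $y$ and $v$ gives
\[
\Phi(\hat x^N)-\Phi(x^*)\le\frac1{2N}\Big[\|x^0-x^*\|_M^2+\frac n{s_1}+\frac n{s_2}
+\frac n{s_2}\Big(\frac{2\gamma_1}{\gamma_2(m+1)}\Big)^2\Big].
\]
Only the last term is due to truncating the inner loop. It is at most the preceding term once $m+1\ge2\gamma_1/\gamma_2$. So the way the total variation is split tells us how many inner iterations to use. Accuracy $\epsilon$ is reached after $O(1/\epsilon)$ inner iterations in total, and no duality gap has to be evaluated.

\subsection{The TV-L$_2$ model}
Consider $\min_x\frac12\|Kx-f\|^2+\gamma_1\|Dx\|_1$ with $K$ injective. Take $A=K$, $g(y)=\frac12\|y\|^2+\ip fy$, $R=r_1^{-1}I$ and $S=s_1^{-1}I$. Then $\mu=1$ and $\|W\|\le r_1$. By Theorem \ref{thA}(ii), the unmodified Algorithm 1 converges for every $m$ when $r_1\le\frac12$, $r_1s_1<1$ and $\sigma\|Q\|<1$.

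\section{Conclusions}\label{sec5}
The tolerances in \cite{FHC} can be replaced by one warm-started inner iteration, but in general not by any larger fixed number. The failure occurs for arbitrarily small step size products and relative inner errors, and averaging the outer iterates does not remove it. Every fixed number is admissible when $g$ is sufficiently strongly convex, or when the warm start and the correction step are changed as in Algorithm 2.

The example in Theorem \ref{thB} depends on $m$ and on the step sizes, and its matrix $D$ is not the gradient on a pixel grid. We have not determined whether its cycle attracts nearby orbits, or whether cycles occur for grid gradients and convolution kernels. We also do not claim that the constant $2$ in Theorem \ref{thA}(ii) is the best possible.

\begin{thebibliography}{99}
\bibitem{ADKS} S. Aleotti, M. Donatelli, R. Krause, and G. Scarlato, A preconditioned version of a nested primal-dual algorithm for image deblurring, arXiv:2409.13454 (2024).
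\bibitem{BT} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., 2 (2009), 183--202.
\bibitem{BPR} S. Bonettini, M. Prato, and S. Rebegoldi, A nested primal-dual FISTA-like scheme for composite convex optimization problems, Comput. Optim. Appl., 84 (2023), 85--123.
\bibitem{BS} K. Bredies and H. Sun, Preconditioned Douglas--Rachford splitting methods for convex-concave saddle-point problems, SIAM J. Numer. Anal., 53 (2015), 421--444.
\bibitem{CP} A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision, 40 (2011), 120--145.
\bibitem{CL} J. Chen and I. Loris, On starting and stopping criteria for nested primal-dual iterations, Numer. Algorithms, 82 (2019), 605--621.
\bibitem{FHC} C. Fang, L. Hu, and S. Chen, An inexact primal-dual method with correction step for a saddle point problem in image debluring, arXiv:2112.00389 (2021).
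\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).
\bibitem{HM} Y. He and R. D. C. Monteiro, An accelerated HPE-type algorithm for a class of composite convex-concave saddle-point problems, SIAM J. Optim., 26 (2016), 29--56.
\bibitem{Lan} G. Lan, Gradient sliding for composite optimization, Math. Program., 159 (2016), 201--235.
\bibitem{LXY} Y. Liu, Y. Xu, and W. Yin, Acceleration of primal-dual methods by preconditioning and simple subproblem procedures, J. Sci. Comput., 86 (2021), article 21.
\bibitem{LV} I. Loris and C. Verhoeven, On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty, Inverse Problems, 27 (2011), 125007.
\bibitem{Nem} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim., 15 (2004), 229--251.
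\bibitem{RC} J. Rasch and A. Chambolle, Inexact first-order primal-dual algorithms, Comput. Optim. Appl., 76 (2020), 381--430.
\bibitem{SS} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal., 7 (1999), 323--345.
\bibitem{Xie} Z. Xie, A primal-dual method with linear mapping for a saddle point problem in image deblurring, J. Vis. Commun. Image Represent., 42 (2017), 112--120.
\end{thebibliography}
\end{document}
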